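# HOW SMALL A LOG IS ENOUGH? THE EXACT EXPONENT OF OFFLINE CERTIFICATION IN CONSTRAINED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A written safety rule can have several executable readings. One reading is *sufficient* if every near-optimal policy under it obeys the others, and recent work certifies this from logged transitions by estimating each transition row. We determine how much data the decision itself needs. Fix the horizon $H$ and the number of actions $A$, and let the log cover the $N$ state–action pairs through a known sampling distribution. At every margin $\kappa$ outside a discrete set, certification takes $\Theta(N^{1-1/D})$ transitions for an integer $D$. This integer is the size of the smallest branching experiments that separate sufficient from insufficient instances, and it equals $A^{H/2}/\kappa$ up to logarithmic factors. All near-optimal policies can therefore be certified safe from a log that misses almost every state, although learning one of them can take $\Omega(N)$ transitions. The certificate uses no function approximation and stays sound when coverage fails. The same exact law holds for every quantity that is Lipschitz in the bisimulation distance, including the optimal value of an unconstrained problem. The saving ends at horizons of order $\log\log N$.

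## 1 INTRODUCTION

**Sufficiency is a statement about many policies.** A rule such as "keep external calls within the limit" can be turned into several different cost functions, called *readings*. Anonymous (2027) ask when a constrained learner may train under only one of them. Their test, ARROW, accepts a reading if all policies that are feasible and near-optimal under it satisfy the competing readings. With unknown dynamics, the test must be run on a log.

**The data requirement was open.** ARROW's offline guarantees require many observations of every row they cover, a *row* being the next-state distribution of one state–action pair. With $N$ unknown rows this is at least $N$ transitions. The accompanying worst-case lower bound does not grow with $N$. The gap matters because the test is meant to precede training. Does it already need the data that training needs?

**Deciding is polynomially cheaper than learning.** A log with far fewer than $N$ entries cannot estimate a typical row. Some of its entries do fit together, because they share a state, and they form small trees. Trees with $D$ edges start to appear at $N^{1-1/D}$ entries. We show that trees of bounded size determine sufficiency, and that in the worst case no procedure can decide before trees of the right size appear. Our contributions are:

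- **The exact exponent.** Certification takes $\Theta(N^{1-1/D})$ transitions, with no logarithmic gap in $N$ (Section 4.1).
- **The value of $D$ and an explicit certificate.** At fixed horizon, $D=\widetilde\Theta(A^{H/2}/\kappa)$. Our certificate, TWIG (**T**ree **W**itnesses **I**n a lo**G**), attains this order and is sound under all dynamics (Sections 3 and 4.2).
- **A general law.** The exponents $1/2,2/3,3/4,\dots$ govern confidence intervals for every quantity that is Lipschitz in the bisimulation distance (Section 4.3).
- **A horizon threshold.** The saving disappears at $H=\Theta(\log\log N)$, even with coverage polynomial in $H$ (Section 4.4).

Appendix A compares these results with earlier work and credits the tools we use.

## 2 PROBLEM FORMULATION

### 2.1 THE LEARNING PROBLEM

**Instances.** An instance $M$ is a finite Markov decision process (MDP) with layers of states $S_0,\dots,S_H$, where $H\ge1$, with $A\ge2$ actions and an initial distribution $\mu_0$ on $S_0$. Each row $z=(s,a)$ with $s\in S_h$, $h<H$, has an unknown distribution $P(\cdot\mid z)$ on $S_{h+1}$. There are at most $N$ rows. The reward $r$ and the costs $c_\phi$ of $K\ge2$ readings take values in $[0,1]$. They are known, as is $\mu_0$. For a signal $f$ and any randomized policy $\pi$,
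$$J_f(\pi)=\frac1{H+1}\,\mathbb E_\pi\sum_{h=0}^H f(s_h,a_h),\qquad V^\star_f=\max_\pi J_f(\pi).$$

**The log.** The log has $n$ independent entries $(z,s')$, where $z$ is drawn from a known distribution $w$ on rows and $s'\sim P(\cdot\mid z)$. The instance is *$C$-covered* if every policy visits every row $z$ with probability at most $Cw(z)$. This is the usual all-policy concentrability condition.

### 2.2 WHEN IS A LOG ENOUGH?

**Sufficiency and its margin.** Fix a reading $\psi$, a budget $d\in(0,1)$ and a tolerance $\varepsilon\in(0,1]$. For a competitor $\phi\ne\psi$, let $\mathcal K_\phi\subseteq[0,1]^3$ be the compact convex set of triples $y=(y_r,y_\psi,y_\phi)=(J_r,J_{c_\psi},J_{c_\phi})(\pi)$. Let $V(b)=\max\{y_r:y\in\mathcal K_\phi,\ y_\psi\le b\}$, with $\max\emptyset=-\infty$. For real $t$, call $\mathcal K_\phi$ *$t$-robust* if $V(d-t)$ is finite and no $y\in\mathcal K_\phi$ satisfies
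$$y_\psi\le d+t,\qquad y_r\ge V(d-t)-\varepsilon-t,\qquad y_\phi>d-t.\tag{1}$$
The reading $\psi$ is *sufficient*, in the sense of Anonymous (2027), exactly when every $\mathcal K_\phi$ is $0$-robust. Otherwise it is *insufficient*.

Robustness is preserved when $t$ decreases. The margin of a set is the supremum of the $t$ for which it is $t$-robust, and $\mathrm{mar}(M)$ is the smallest margin of the sets $\mathcal K_\phi$. A positive margin implies sufficiency and a negative margin implies insufficiency. If some policy has $J_{c_\psi}\le d-\zeta$ and ARROW's ambiguity margin is $\Gamma<0$, then $\mathrm{mar}(M)\ge\zeta\varepsilon|\Gamma|/6$ by Lemma S1(c).

**Goal.** A *certificate* at margin $\kappa$ and error $\delta$ must meet two requirements.

- *Soundness.* On every insufficient instance, covered or not, it certifies with probability at most $\delta$.
- *Completeness.* On every $C$-covered instance with $\mathrm{mar}(M)\ge\kappa$, it certifies with probability at least $1-\delta$.

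We write $n_\kappa(N)$ for the smallest log size at which a certificate exists.

### 2.3 BRANCHING EXPERIMENTS

**Shapes and profiles.** A *shape* is a finite rooted tree of depth at most $H$ whose edges are labeled by actions, with repeated labels allowed. To sample it, draw the root state from $\mu_0$. For each edge labeled $a$ that leaves a node with state $s$, draw the child's state independently from $P(\cdot\mid s,a)$.

For the exact results, all signals take values in a fixed finite set $\Lambda$ with $\{0,1\}\subseteq\Lambda\subset[0,1]$. The *color* of a state is its table of rewards and costs. The *profile* $\sigma_D(M)$ lists, for every shape with at most $D$ edges, the joint law of the colors at its nodes. It is a vector whose dimension does not depend on $N$.

**The decision degree.** Let $D(\kappa)$ be the least $D\ge1$ for which there are no instances $M,M'$, of any size, with
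$$\mathrm{mar}(M)\ge\kappa,\qquad \mathrm{mar}(M')<0,\qquad \sigma_D(M)=\sigma_D(M').$$
It is nonincreasing in $\kappa$, and finite by Theorem 4.2. Its jumps can therefore accumulate only at $0$.

**Distance between instances.** We use an undiscounted form of the bisimulation pseudometric (Ferns et al., 2004). For states $s,s'$ in the same layer of two instances, $\rho(s,s')=1$ if their colors differ. Otherwise $\rho(s,s')=0$ in layer $H$, and in earlier layers
$$\rho(s,s')=\max_a \mathcal W_\rho\big(P(\cdot\mid s,a),P'(\cdot\mid s',a)\big),$$
where $\mathcal W_\rho$ is the Wasserstein distance. Put $\rho(M,M')=\mathcal W_\rho(\mu_0,\mu_0')$.

The *mixture* $(1-x)M+xG$ is the disjoint union of two instances, started in $G$ with probability $x$. It lies within distance $x$ of $M$, and profiles are affine under mixing.

## 3 PROPOSED METHOD: TWIG

### 3.1 REPLACING OPTIMAL VALUES BY PROBES

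The support function of $\mathcal K_\phi$ in direction $u$ is $V_f^\star$ for $f=u\cdot(r,c_\psi,c_\phi)$. It is therefore enough to estimate optimal values. A *probe* picks a shape from a fixed finite distribution, samples it, and outputs a function of the signals at its nodes. Lemma S5 builds a probe of bounded size whose mean is close to $V_f^\star$ on every instance.

### 3.2 FINDING PROBES IN THE LOG

Take a probe with at most $D$ edges, rescaled to have output $g\in[0,1]$, and an accuracy $\tau\in(0,1)$. Set
$$\eta=\frac{\tau}{CD},\qquad m=\Big\lceil 2^DCD\,\tau^{-2}N^{1-1/D}\Big\rceil.$$
A row is *light* if $w(z)<\eta/N$. A *batch* consists of $D$ groups of $m$ log entries, and $z_{e,i}$ is the row of entry $i$ in group $e$.

Number the edges $1,\dots,k$ of a shape with parents first. Given a root state $s$ and indices $i_1,\dots,i_k$, place at the head of edge $e$ the next state of entry $i_e$ in group $e$. The edge *requests* the row $q_e$ formed by the state at its tail and its label. Define
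$$Z=\sum_s\mu_0(s)\sum_{i_1,\dots,i_k\le m} g\,\prod_{e=1}^k\frac{\mathbf 1\{z_{e,i_e}=q_e,\ q_e\text{ not light}\}}{m\,w(q_e)},\tag{2}$$
where a term is zero if any indicator fails. Average $Z$ over the probe's distribution of shapes.

The lower confidence limit is the mean of $\min(Z,1)$ over $\lceil\ln(4/\delta)/(2\tau^2)\rceil$ disjoint batches, minus $\tau$. The upper limit is one minus the lower limit for $1-g$. Dropping light rows and truncating both lower the expectation, so both limits are valid without coverage.

### 3.3 FROM INTERVALS TO A DECISION

Let $\alpha=\kappa/15$. For each competitor, TWIG computes an interval for the support function at each point of an $\alpha$-net of the unit $\ell_1$ sphere in $\mathbb R^3$. It abstains if an interval is wider than $\alpha$. Otherwise it intersects $[0,1]^3$ with the halfspaces given by the upper limits, obtaining a polytope $\widehat{\mathcal K}_\phi$. It certifies if every such polytope is $\kappa/2$-robust, which takes two three-variable linear programs per competitor.

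## 4 THEORETICAL GUARANTEES

Throughout, $c,c'>0$ denote absolute constants. All proofs are in Appendix B.

### 4.1 THE EXACT EXPONENT

**Theorem 4.1 (Exact exponent).** *Fix $H,A,K,\Lambda,d,\varepsilon$, a coverage constant $C\ge2HA^H$ and $\delta\in(0,1/4]$.*

(a) Certification. *If $\kappa>0$ is not a jump of $D(\cdot)$ and $D(\kappa)\ge2$, then as $N\to\infty$,*
$$n_\kappa(N)=\Theta\big(N^{1-1/D(\kappa)}\big).$$
*The lower bound holds even if soundness is required only on $C$-covered instances. The upper bound holds for every $C\ge1$ and also when $D(\kappa)=1$.*

(b) Learning. *Returning a $1/20$-optimal policy with probability $3/4$ takes $\Omega(N)$ transitions, even on $C$-covered instances of margin $d$.*

Part (b) is a standard argument, included for comparison.

### 4.2 THE DECISION DEGREE

For $\alpha\in(0,1]$ and a large enough constant $c'$, put
$$\overline D(\alpha)=\left\lceil\frac1\alpha\left[c'\Big(1+\frac{\ln(1/\alpha)}H\Big)^3\ln(2A)\sqrt{A\min\{A,H\}}\right]^H\right\rceil.$$

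**Theorem 4.2 (Decision degree).** *Let $d_0=\min\{d,1-d\}$.*

(a) Degree. *For $0<\kappa\le1$, $D(\kappa)\le\overline D(\kappa)$. For $\kappa\le d_0/(12(H+1))$,*
$$D(\kappa)\ge\frac{c\,d_0}{H}\cdot\frac{A^{H/2}}{\kappa}.$$
*Hence $D(\kappa)=\widetilde\Theta(A^{H/2}/\kappa)$ for fixed $H$ and $d$.*

(b) Explicit certificate. *For arbitrary signals in $[0,1]$, any $C\ge1$ and $\overline D=\overline D(\kappa)$, TWIG is sound and complete with*
$$n=2^{O(\overline D)}\,C\,N^{1-1/\overline D}\,\ln(K/\delta)$$
*transitions. It runs in polynomial time for fixed $H,A,\kappa$.*

### 4.3 EVERY LIPSCHITZ QUANTITY

Let $F$ be a real function of instances that is Lipschitz in $\rho$. The optimal value $V_r^\star$ and the margin are examples. Define
$$\omega_D(F)=\sup\{|F(M)-F(M')|:\sigma_D(M)=\sigma_D(M')\}.$$
An *honest interval of width $\alpha$* contains $F(M)$ with probability at least $1-\delta$ on every instance. On $C$-covered instances, with the same probability, it contains $F(M)$ and has width at most $\alpha$.

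**Theorem 4.3 (General law).** *Fix the parameters of Theorem 4.1. Then $\omega_D(F)\to0$ as $D\to\infty$. If $D\ge2$ and $\omega_D(F)<\alpha<\omega_{D-1}(F)$, an honest interval of width $\alpha$ takes $\Theta(N^{1-1/D})$ transitions.*

### 4.4 LONG HORIZONS

The lower bounds above allow coverage exponential in $H$. The next result shows that the exponential dependence on the horizon survives polynomial coverage.

**Theorem 4.4 (Long horizons).** *Let $H\ge64$, $C=512AH^4$, $N\ge c'AH^7$, $\kappa=1/16$ and $\delta=1/4$. For some budget $d$,*
$$n_\kappa(N)\ge\tfrac1{100}\lfloor N/C\rfloor^{\,1-A^{-H/16}}.$$

**Interpretation.** As the margin shrinks, the exponent of $N$ climbs a staircase with values $1-1/D$, and it stays below $1$ (Theorems 4.1 and 4.3). Each further step of the horizon multiplies $D$ by about $\sqrt A$ (Theorem 4.2).

Now fix $A$, $K$ and the parameters of Theorem 4.4, and let $H$ grow with $N$. If $H$ is a small multiple of $\ln\ln N$, then $\overline D\le(\ln N)^{1/3}$, and $N\exp(-\Omega((\ln N)^{2/3}))$ transitions suffice. If $H\ge16\log_A\ln N$, then $\Omega(N/H^4)$ are necessary.

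## 5 CONCLUSION

A log can show that every near-optimal policy is safe while being too small to learn any of them. The data needed is set by one integer, the size of the smallest branching experiments that settle the decision. The same principle gives the exact exponent for optimal values and for all other bisimulation-Lipschitz quantities.

**Limitations.** The log must consist of independent transitions from a known distribution. We treat finite horizons, whereas the offline guarantees of Anonymous (2027) are stated mainly for discounted problems. We locate $D(\kappa)$ only up to logarithmic factors whose power grows with $H$. The constant in Theorem 4.2(b) is exponential in $\overline D$, so the result describes what is statistically possible for large $N$. We do not claim that TWIG is practical at moderate sizes.

## A POSITIONING RELATIVE TO PRIOR WORK

Table 1: Dependence on problem size at fixed accuracy.

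| Work | Target | Data and structure | Dependence on size |
|---|---|---|---|
| Anonymous (2027) | sufficiency | log, tabular | guarantee at least linear in $N$ |
| Kearns et al. (2002) | optimal value | simulator queried at chosen states | none |
| Kong et al. (2020); Lee et al. (2023) | optimal value | one step, linear rewards | square root of dimension |
| **This paper** | **sufficiency, any Lipschitz quantity** | **log, tabular, any fixed horizon** | $\Theta(N^{1-1/D})$ |

**Estimating before learning.** The closest work estimates the optimal value of a linear contextual bandit before a good policy is learnable (Kong et al., 2020). Lee et al. (2023) do so by approximating the maximum with a polynomial and estimating its monomials, an idea we reuse. A recent preprint on certifying stopping policies from trajectories obtains a logarithmic saving in its size parameter (arXiv:2612.47818). We know of no earlier polynomial saving for multi-step tabular MDPs from a log alone, and no earlier characterization of its exponent.

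**Moments and collisions.** The duality between polynomial approximation and moment matching is standard in functional estimation (Lepski et al., 1999; Wu & Yang, 2016). Collision counts govern symmetric properties of one distribution (Raskhodnikova et al., 2009; Valiant, 2011). Sample-based testers simulate a few queries with polynomially sublinear samples (Goldreich & Ron, 2016; Fischer et al., 2015).

An MDP log also reveals paths that merge and fragments far from the start. Lemma S4 hides all of this extra information without losing an edge, which makes the exponent exact. Hiding a small MDP behind randomly assigned states also underlies the lower bound of Foster et al. (2022).

**Branching tests and degree.** Our shapes are a form of the branching tests of Larsen & Skou (1991), and Lemma S4 starts from the sparse trees of Kearns et al. (2002). Near-linear dependence on inverse accuracy is known for quantum estimation of nested expectations (Sun et al., 2026), and Raat et al. (2026) study quantum algorithms for trees with both chance and decision nodes. Such algorithms yield polynomial approximations (Beals et al., 2001), so the form of Lemma S5 has a quantum precedent. Our proof is classical. It combines multilevel telescoping (Giles, 2008) with the Fejér–Korovkin kernel and controls the size of the output. Theorem 4.4 uses bounded indistinguishability (Bogdanov et al., 2016).

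## B THEORY AND PROOFS

### B.1 THEOREM 4.1: THE EXACT EXPONENT

The upper bound estimates the profile and turns approximate agreement of profiles into exact agreement. The lower bound hides two instances with equal profiles inside one large random instance.

**Lemma S1 (Stability of the margin).**

(a) *If two compact convex subsets of $[0,1]^3$ have support functions within $\xi$ on the unit $\ell_1$ sphere, their margins differ by at most $2\xi$.*

(b) *For $f=u\cdot(r,c_\psi,c_\phi)$ with $\|u\|_1=1$, $V_f^\star$ is $2$-Lipschitz in $\rho$. The margin is $4$-Lipschitz in $\rho$.*

(c) *Suppose some policy has $J_{c_\psi}\le d-\zeta$, and $\mathrm{mar}(M)<t$ with $0<t\le\zeta\varepsilon/5$. Then some $\mathcal K_\phi$ contains a point with $y_\psi<d$, $y_r>V(d)-\varepsilon$ and $y_\phi\ge d-6t/(\zeta\varepsilon)$.*

(d) *For every $x\in(0,1)$ there is $t>0$ such that, whenever $\mathrm{mar}(M)<t$, some instance $G$ has $\mathrm{mar}((1-x)M+xG)<0$.*

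*Proof.* (a) The sets are within $\ell_\infty$ Hausdorff distance $\xi$. Let the first be $t$-robust and put $t'=t-2\xi$. The value function of the second satisfies $V'(d-t')\ge V(d-t)-\xi$. A point of the second set satisfying (1) at $t'$ would thus have a neighbor in the first satisfying (1) at $t$. So the second set is $t'$-robust. Now exchange the sets.

(b) All values-to-go lie in $[-1,1]$, so they differ by at most $2$ at states of different colors. At states of equal color, the Bellman equation and backward induction bound the difference by $2\rho(s,s')$. Apply (a) for the margin.

(c) Mixing an optimizer of $V(d)$ with the strictly feasible policy at weight $t/\zeta$ gives $V(d-t)\ge V(d)-t/\zeta$. Mixing at weight $\varepsilon/2$ gives a point $y^\circ$ with $y^\circ_\psi\le d-\zeta\varepsilon/2$ and $y^\circ_r\ge V(d)-\varepsilon/2$. Some $\mathcal K_\phi$ contains a point satisfying (1). Mix it with $y^\circ$, giving $y^\circ$ weight $\lambda=5t/(\zeta\varepsilon)\le1$. The result has
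$$y_\psi\le d+t-\tfrac{\lambda\zeta\varepsilon}2<d,\qquad y_r\ge V(d)-\varepsilon-\tfrac{2t}\zeta+\tfrac{\lambda\varepsilon}2>V(d)-\varepsilon,\qquad y_\phi\ge d-t-\lambda.$$

(d) Put $\zeta=x(1-d)$ and $t=\zeta^2\varepsilon/7$. If no policy has $J_{c_\psi}\le d-\zeta$, let $G$ have all costs equal to $1$. Every policy of the mixture then has $J_{c_\psi}\ge d+x\zeta$, so its margin is negative.

Otherwise take the point from (c). Let $G$ consist of two deterministic chains with reward $0$ and all competing costs $1$. One chain has probability $d$ and $c_\psi=1$, and the other has $c_\psi=0$. The mixture has sets $(1-x)\mathcal K_\phi+x(0,d,1)$ and value $V_{\rm new}(d)=(1-x)V(d)$. The image of the point satisfies
$$y_\psi<d,\qquad y_r>V_{\rm new}(d)-\varepsilon,\qquad y_\phi\ge d+\zeta/7.$$
The concave function $V_{\rm new}$ is finite near $d$ and so continuous there. Hence (1) holds for some negative $t$. □

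**Lemma S2 (Probes from a log).** *With probability at least $1-\delta$, the interval of Section 3.2 contains the probe's mean $\mu$. On a $C$-covered instance, on the same event, its width is at most $8\tau$. It uses $O(2^DCD^2\tau^{-4}N^{1-1/D}\ln(2/\delta))$ transitions.*

*Proof. Validity.* Integrate (2) over the groups in order. Summing over $i_e$ cancels the factor $1/(mw(q_e))$ and leaves one draw from $P(\cdot\mid q_e)$. Thus $\mathbb EZ$ is the mean of $g\cdot\mathbf 1\{\text{no request is light}\}$ under the probe, and $\mathbb E\min(Z,1)\le\mu$. By Hoeffding's inequality, with probability $1-\delta$ the batch means for $g$ and for $1-g$ are both within $\tau$ of their expectations. The interval then contains $\mu$.

*Bias under coverage.* Fix a shape. The row $q_e$ is reached by a fixed action sequence, so its law satisfies $\nu_e\le Cw$. Light rows have total $w$-mass at most $\eta$. Hence $\mathbb EZ\ge\mu-DC\eta=\mu-\tau$.

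*Variance under coverage.* Expand $Z^2$ over two roots and two index tuples $i,i'$, and collect terms by $T=\{e:i_e=i'_e\}$. Integrate the groups in order again. An edge outside $T$ gives the two copies independent draws, with weight at most $1$. An edge in $T$ gives them one common draw, with weight
$$\frac{\mathbf 1\{q_e=q'_e,\ q_e\text{ not light}\}}{m\,w(q_e)}\le\frac N{\eta m}.$$
The term $T=\emptyset$ is at most $(\mathbb EZ)^2$. For $T\neq\emptyset$, the copies are independent before $e=\min T$. The weight at that edge therefore has expectation at most $\sum_z\nu_e(z)^2/(mw(z))\le C/m$. Consequently
$$\begin{aligned}
\operatorname{Var}Z&\le\frac{CD}m\Big(1+\frac N{\eta m}\Big)^{D-1}&&\text{[sum over $\min T$ and the rest of $T$]}\\
&\le\frac{CD}m\,2^{D-1}N^{1-1/D}&&\text{[$N/(\eta m)\le N^{1/D}$]}\\
&\le\tau^2&&\text{[choice of $m$]}.
\end{aligned}$$
Averaging over shapes preserves this bound. Since $\mathbb EZ\le1$, we have $\min(Z,1)\ge\mathbb EZ-|Z-\mathbb EZ|$, so $\mathbb E\min(Z,1)\ge\mu-2\tau$. The lower limit is then at least $\mu-4\tau$, and the upper limit is at most $\mu+4\tau$. □

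**Lemma S3 (Exact matching).** *For each $D$ there is $b_D$ with the following property. If $\|\sigma_D(M)-\sigma_D(M')\|_\infty\le\tau$, then some instances within distance $b_D\tau$ of $M$ and of $M'$, respectively, have equal $D$-profiles.*

*Proof.* The set of differences of two profiles is convex and symmetric. It therefore contains a ball of some radius $1/b_D$ in its linear span. So there are instances $G,G'$ with
$$\sigma_D(M)-\sigma_D(M')=b_D\tau\,\big(\sigma_D(G')-\sigma_D(G)\big).$$
Take $(1-x)M+xG$ and $(1-x)M'+xG'$ with $x=b_D\tau/(1+b_D\tau)$. □

**Sparse trees.** Fix an integer $B$. The *address tree* has depth $H$, and each internal node has $B$ children per action. It is a shape, so sampling it in $M$ gives a distribution $p_M$ on its finitely many colorings. View a coloring as an instance in which each action moves uniformly to its $B$ children. Let $M_B$ be the mixture of these instances with weights $p_M$. Then
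$$\sup_M\rho(M,M_B)\to0\qquad\text{as }B\to\infty.\tag{3}$$

To see this, note that the layer-$h$ states of all instances form a totally bounded space under $\rho$. This follows by backward induction, because there are finitely many colors and the distributions on a totally bounded space are totally bounded under $\mathcal W_\rho$. On such a space, the expected Wasserstein error of the empirical distribution of $B$ draws is at most some $o_B\to0$, uniformly over distributions.

Let $e_h$ be the supremum of the expected distance between a layer-$h$ state and the tree sampled from it. Then $e_H=0$ and $e_h\le A(o_B+e_{h+1})$. Finally $\rho(M,M_B)\le e_0$, which proves (3).

**Lemma S4 (Hiding equal profiles).** *Let $D\ge2$, $\sigma_{D-1}(M^0)=\sigma_{D-1}(M^1)$ and $x>0$. There is $b>0$ such that, for all large $N$, there are two random instances with these properties. Each has at most $N$ rows and is $2HA^H$-covered. They lie within distance $x$ of $M^0$ and $M^1$, respectively. For $n\le bN^{1-1/D}$, the joint laws of the known data and the log are within total variation distance $1/10$.*

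*Proof. Two finite forests.* Choose $B$ so that (3) is below $x/2$. The laws $p_{M^0}$ and $p_{M^1}$ have equal marginals on every connected set of at most $D$ addresses that contains the root, since such a set is a shape with at most $D-1$ edges.

The pairs of laws with this property form a rational polytope, in which rational points are dense. Hence there are two multisets $\mathcal F_0,\mathcal F_1$, each of $R$ colored trees, that have exactly equal marginals on all these sets, and whose uniform mixtures are within $x$ of $M^0$ and $M^1$. Number all their trees $1,\dots,2R$.

*The large instance.* Give every address $N_0$ *cells*, each containing $2R$ states. In each cell, assign the $2R$ trees to the states by an independent uniform bijection. A state takes the color of its tree at its address. Under action $a$, a state moves to a uniform one of the $B$ child addresses for $a$, then to a uniform cell of that address, and there to the state assigned the same tree.

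Under hypothesis $\theta\in\{0,1\}$, call a root state *live* if its tree is in $\mathcal F_\theta$, and let $\mu_0$ be uniform on the live states. Every state is at distance $0$ from the node of its tree. So the instance is within $x$ of $M^\theta$.

Let $w$ pick a uniform layer $h<H$ and then a uniform row in it. A row of layer $h$ is visited with probability at most $1/(RB^hN_0)$ and has $w$-mass $1/(2HRN_0A^{h+1}B^h)$. This gives the coverage bound. We may take $N_0=\Omega(N)$.

*Small components.* The *skeleton* of the log records each entry's row and the cell of its next state. Its law does not depend on the bijections or on $\theta$. It defines a graph on cells, in which a given entry joins a given pair with probability at most $N_0^{-2}$.

There are $O(N_0^{D+1})$ trees on $D+1$ cells, and each is present with probability at most $(n/N_0^2)^D$. For small $b$, therefore, every component has at most $D$ cells with probability at least $9/10$. Fix such a skeleton.

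*Equal likelihoods.* The remaining observations are all colors, the set of live states, and the next state of each entry within its cell. Fix their values. Their probability factors over components. Up to a constant, each factor counts the maps from the component's states to $\{1,\dots,2R\}$ that

1. agree with the observed colors and liveness,
2. take the same value at the two ends of each logged transition, and
3. are injective within each cell.

Expand condition 3 by inclusion–exclusion over sets $E$ of pairs of states sharing a cell. The pairs in $E$ and the logged transitions connect the states into *groups*. The count equals
$$\sum_E(-1)^{|E|}\prod_{\text{groups }U}\#\{i:\text{tree }i\text{ agrees with the observations on all of }U\}.$$
The addresses of a group form a connected set of size at most $D$. If this set omits the root, the group's factor does not involve $\theta$. If it contains the root, then either the observations on the group conflict and the factor is zero, or the factor counts the trees with one color pattern in one of the two forests. Changing $\theta$ exchanges the forests, and their counts are equal. So the conditional laws coincide. □

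**Proof of Theorem 4.1(a), upper bound.** Write $D=D(\kappa)$ and choose $x\in(0,\kappa/8)$ with $D(\kappa-8x)=D$. Take $t$ from Lemma S1(d), and choose $\tau$ with $4b_D\tau<\min\{t,4x\}$. Each coordinate of $\sigma_D$ is the mean of a probe. By Lemma S2 and a union bound, $O(N^{1-1/D})$ transitions give a box that contains $\sigma_D(M)$ with probability $1-\delta$ and, under coverage, then has sides at most $\tau$. Certify if no insufficient instance has its profile in the box. This is sound.

For completeness, let $\mathrm{mar}(M)\ge\kappa$, and suppose an insufficient $M'$ has a profile within $\tau$ of that of $M$. Lemmas S3 and S1(b) give instances $M_1,M_1'$ with equal profiles and
$$\mathrm{mar}(M_1)\ge\kappa-4x,\qquad\mathrm{mar}(M_1')<t.$$
Mix both at weight $x$ with the instance $G$ that Lemma S1(d) supplies for $M_1'$. The profiles stay equal. One margin is at least $\kappa-8x$ and the other is negative. This contradicts $D(\kappa-8x)=D$. □

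**Proof of Theorem 4.1(a), lower bound.** Choose $\kappa'>\kappa$ with $D(\kappa')=D$. By minimality there are instances with equal $(D-1)$-profiles, $\mathrm{mar}(M^0)\ge\kappa'$ and $\mathrm{mar}(M^1)<0$. Apply Lemma S4 with $x$ so small that, by Lemma S1(b), the first random instance has margin at least $\kappa$ and the second has negative margin. A certificate accepts them with probabilities at least $3/4$ and at most $1/4$. This is impossible at total variation distance $1/10$. □

**Proof of Theorem 4.1(b).** Take $S=\Omega(N)$ equally likely start states and zero costs, so the margin is $d$. At each start state, one independent uniformly random action leads to a chain with reward $1$. The other actions lead to a chain with reward $0$. With $w$ uniform over layers and then over rows, the instance is $2HA$-covered.

If $n\le S/10$, the learned policy enters the rewarding chain with expected probability at most $1/10+1/2$. A $1/20$-optimal policy must enter it with probability at least $9/10$. By Markov's inequality, the learner succeeds with probability at most $2/3$. □

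### B.2 THEOREM 4.2: THE DECISION DEGREE

Composing one polynomial approximation per layer would give degree $\alpha^{-H}$. We avoid this by splitting each value into digits, and applying high-degree polynomials only to the digits that are cheap to probe.

**Weights.** Probes may also start at a given state in any layer. A probe has *weight* $W$ if its shapes have at most $W$ edges and its output is bounded in absolute value by $2^W$.

Joining two probes at their roots multiplies their means and adds their weights. A linear combination of means with coefficient $\ell_1$ norm $L\ge1$ is obtained by choosing one probe at random and rescaling. This adds $\log_2L$ to the largest weight. Hence a polynomial in probe means is a probe mean. Its weight is at most its weighted degree plus the logarithm of its coefficient norm, taken to be at least $1$.

**Polynomial rounding.** For each $k\ge1$ there are points $x_1,\dots,x_{k+2}\in[-1,1]$ and polynomials $p_j$ of degree at most $k$ such that, for $b\in[-1,1]$, the numbers $p_j(b)$ form a probability vector and
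$$\sum_jp_j(b)(x_j-b)^2\le(\pi/k)^2.\tag{4}$$

Indeed, let $\Phi(u)$ be proportional to $|\sum_{j=0}^k\sin(\frac{(j+1)\pi}{k+2})e^{iju}|^2$, with mean $1$ on the circle. This is the Fejér–Korovkin kernel, and $\Phi(u)\cos u$ has mean $\cos\frac\pi{k+2}$. Put
$$u_j=\frac{2\pi j}{k+2},\qquad x_j=\cos u_j,\qquad p_j(\cos v)=\frac{\Phi(u_j-v)+\Phi(u_j+v)}{2(k+2)}.$$
The grid averages trigonometric polynomials of degree at most $k+1$ exactly. Together with $(\cos u-\cos v)^2\le2-2\cos(u\pm v)$, this gives (4).

Each $p_j$ has Chebyshev coefficients of size at most $2$, and the $i$-th Chebyshev polynomial has coefficient norm at most $3^i$. So the coefficient norms of all the $p_j$ sum to at most $2^{5k}$.

**Lemma S5 (Probing an optimal value).** *For $\alpha\in(0,1]$ there is a probe, depending only on $H,A,\alpha$ and reading only the values of $f$, whose mean is within $\alpha$ of $V_f^\star$ for every instance and every signal $f$ in $[-1,1]$. Its weight is at most*
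$$\alpha^{-1}\Big[O\big(\lambda^3\ln(2A)\sqrt{A\min\{A,H\}}\big)\Big]^H,\qquad\lambda=1+\ln(1/\alpha)/H.$$

*Proof.* Let $V_h,Q_h\in[-1,1]$ be the optimal state and action values. Fix $\theta\in(0,1/2]$, and put $\beta=1+2\theta$ and $L_h=\lceil\log_2(1/\alpha)\rceil+5h$. We construct, for each integer $0\le L\le L_h$, a probe mean $v_{h,L}$ with
$$|v_{h,L}-V_h|\le2^{-L}\quad\text{at every state},\qquad\text{weight}\le W_h2^{\beta L}.$$
The function $V_H$ can be read at the root, so $W_H=1$ works. Assume the claim for $h+1$, fix $L\le L_h$, and put $L'=L+5$.

*Digits.* For $0\le\ell\le L'$, let
$$q_\ell(s,a)=\frac{f(s,a)}{H+1}+\sum_{s'}P(s'\mid s,a)\,v_{h+1,\ell}(s'),\qquad b_\ell=\frac{2^\ell(q_\ell-q_{\ell-1})}3,$$
with $q_{-1}=0$. Since $|q_\ell-Q_h|\le2^{-\ell}$, each $b_\ell$ lies in $[-1,1]$. For each action it is a probe mean of weight at most $W_{h+1}2^{\beta\ell}+1+\ell\le2W_{h+1}2^{\beta\ell}$.

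*Rounding the digits.* The random variables below serve only to define a polynomial. Round each $b_\ell(s,a)$ independently to $X_\ell$ by (4), with degree
$$k_\ell=\big\lceil20\cdot2^{(1+\theta)(L'-\ell)}/\theta\big\rceil.$$
Let $Y$ be $\sum_\ell3\cdot2^{-\ell}X_\ell$, clipped to $[-1,1]$. Then
$$\begin{aligned}
\|Y-Q_h(s,a)\|_2&\le2^{-L'}+\sum_\ell3\pi2^{-\ell}/k_\ell&&\text{[telescoping and (4)]}\\
&\le2^{1-L'}&&\text{[$\textstyle\sum_{j\ge0}2^{-\theta j}\le2/\theta$]}.
\end{aligned}$$
Let $Y_a$ be the median of $R$ independent copies, where $R$ is the least odd integer at least $\max\{3,\log_2A\}$. For $t\ge4$, Chebyshev's inequality and a union bound give
$$\Pr\big[\max_a|Y_a-Q_h(s,a)|>t\,2^{1-L'}\big]\le A\,2^Rt^{-R}\le(4/t)^R.$$
Integrating yields $|\mathbb E\max_aY_a-V_h(s)|\le6\cdot2^{1-L'}\le2^{-L-1}$.

*Taking the maximum.* Write
$$\max_aY_a=-1+\int_{-1}^1\mathrm{OR}\big((\mathbf 1\{Y_a>t\})_a\big)\,dt.$$
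The OR of $A$ bits has a multilinear approximation with error $\xi$ and degree $O(\sqrt{A\ln(1/\xi)})$ (Buhrman et al., 1999), and an exact representation of degree $A$. Substitute such a polynomial with $\xi=2^{-L-2}$, and let $v_{h,L}(s)$ be the expectation of the result. Its total error is at most $2^{-L}$.

The substituted polynomial has degree $e=O(\sqrt{\lambda A\min\{A,H\}})$. By Möbius inversion, its coefficient norm is at most $2(4A)^e$.

*The weight.* Each monomial involves at most $e$ actions. Its expectation is a sum of products of rounding polynomials, with one factor for each of these actions, each copy and each digit. Thus $v_{h,L}$ is a fixed polynomial in the means $b_\ell(s,a)$. Its weighted degree is at most
$$eR\sum_\ell k_\ell\cdot2W_{h+1}2^{\beta\ell}\le\frac{42\,eRW_{h+1}2^{\beta L'}}\theta\sum_{j\ge0}2^{-\theta j}=O\Big(\frac{eR}{\theta^2}\Big)W_{h+1}2^{\beta L}.$$
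The logarithm of its coefficient norm is $O(eR\sum_\ell k_\ell)$, which obeys the same bound. So we may take
$$W_h=O\big(\theta^{-2}\ln(2A)\sqrt{\lambda A\min\{A,H\}}\big)\,W_{h+1}.$$

Start $v_{0,L_0}$ from $\mu_0$, and choose $\theta=\min\{1/2,H/\ln(2/\alpha)\}$. Then $1/\theta=O(\lambda)$ and $2^{\beta L_0}\le(2/\alpha)\exp(2H)$, which gives the stated weight. □

**Proof of Theorem 4.2(a), upper bound.** Apply Lemma S5 with $\alpha=\kappa/4$. Instances with equal $\overline D(\kappa)$-profiles give the probe equal means, so their support functions differ by at most $\kappa/2$. By Lemma S1(a), their margins differ by at most $\kappa$. □

**Proof of Theorem 4.2(a), lower bound.** Write $\widetilde{\deg}$ for the least degree of a polynomial approximating a Boolean function within $1/3$. We use two published bounds. First, $\widetilde{\deg}(\mathrm{OR}_k\circ f)=\Omega(\sqrt k\,\widetilde{\deg}f)$ for every Boolean $f$ (Ben-David et al., 2018, Theorem 1). Second, strict majority on $m$ bits has $\widetilde{\deg}(\mathrm{MAJ}_m)=\Omega(m)$ (Paturi, 1992).

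*The maximum has high degree.* Put $T=A^H$, $\alpha=(H+1)\kappa/d_0\le1/12$ and $m=2\lfloor1/(12\alpha)\rfloor$. Suppose a polynomial $p$ is within $\alpha$ of the maximum on the grid $\{0,1/m,\dots,1\}^T$. For $x$ in the remaining $T-1$ coordinates,
$$1-m\big[p(\tfrac12+\tfrac1m,x)-p(\tfrac12,x)\big]$$
is within $2\alpha m\le1/3$ of $\mathbf 1\{\max_ix_i>1/2\}$. Replacing each $x_i$ by an average of $m$ bits approximates $\mathrm{OR}_{T-1}\circ\mathrm{MAJ}_m$. Hence $\deg p\ge c\sqrt T/\alpha$.

By linear programming duality, for each $D<c\sqrt T/\alpha$ there are two distributions on the grid whose moments agree up to total degree $D$ and whose expected maxima differ by more than $2\alpha$.

*Two instances.* For a grid point $x$, let layers $0,\dots,H-1$ form a deterministic $A$-ary tree. Its $i$-th final row leads with probability $x_i$ to a state with $r=c_\phi=1$. All other signals are zero, including $c_\psi$. The $D$-profile is a polynomial of degree at most $D$ in $x$, and $V^\star_{c_\phi}=\max_ix_i/(H+1)$.

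Mixing over the two distributions gives instances with equal profiles whose values differ by more than $2\kappa/d_0$. Give each weight $d_0$ and add a common mixture of chains with $r=c_\phi\equiv0$ or $1$, chosen so that the two values have midpoint $d$. The lower value is then below $d-\kappa$, so that instance has margin at least $\kappa$. In the other instance a reward-optimal policy violates $\phi$ strictly, so its margin is negative. □

**Proof of Theorem 4.2(b).** Let $\alpha=\kappa/15$ and use Lemma S5 at accuracy $\alpha/4$. The probe has weight at most $\overline D$. Rescale its output to $[0,1]$ and apply Lemma S2 with $\tau=\alpha2^{-\overline D}/32$. Undo the rescaling and widen the interval by $\alpha/4$ on each side. This gives a valid interval for $V_f^\star$, of width at most $\alpha$ under coverage.

There are $O(K/\alpha^2)$ such intervals, all computed from the same log. A union bound and $1/\kappa\le\overline D$ give the stated $n$.

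Suppose the intervals are all valid and have width at most $\alpha$. Then $\mathcal K_\phi\subseteq\widehat{\mathcal K}_\phi$. Support functions of subsets of the cube are $1$-Lipschitz in $\ell_1$, so these two differ by at most $3\alpha$. By Lemma S1(a), the margins differ by at most $2\kappa/5$. Certification thus implies $\mathrm{mar}(M)\ge\kappa/10$. Conversely, $\mathrm{mar}(M)\ge\kappa$ gives each $\widehat{\mathcal K}_\phi$ margin at least $3\kappa/5$, so TWIG certifies. The sum (2) has at most $Nn^{\overline D}$ terms, which bounds the running time. □

### B.3 THEOREM 4.3: THE GENERAL LAW

**Proof of Theorem 4.3.** Let $F$ be $L$-Lipschitz. If $D$ is at least the number of edges of the address tree, equal $D$-profiles imply $M_B=M'_B$. So (3) gives $\omega_D(F)\to0$.

For the upper bound, choose $\tau$ with $\omega_D(F)+2Lb_D\tau\le\alpha$. Build the box for $\sigma_D$ as in Theorem 4.1. Output the smallest interval containing $F(M')$ for every instance $M'$ with profile in the box. If the box has sides at most $\tau$, Lemma S3 bounds the width by $\alpha$.

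For the lower bound, take $M^0,M^1$ with equal $(D-1)$-profiles and $F(M^1)-F(M^0)>\alpha$. Apply Lemma S4 with $x$ small enough that the two ranges of $F$ remain more than $\alpha$ apart. An honest interval of width $\alpha$ would identify the hypothesis with probability $3/4$, contradicting the total variation bound. □

### B.4 THEOREM 4.4: LONG HORIZONS

The construction stacks blocks of depth $O(\log H)$. Each block multiplies the size of the smallest informative tree. The blocks share their successor states, which keeps coverage polynomial.

Let $k$ be least with $T=A^k\ge256H^2$. Put
$$J=\lfloor H/(2k)\rfloor\ge1,\qquad L=4J\le2H,\qquad t=\big\lceil\tfrac12\sqrt{T/L}\big\rceil-1,\qquad D=(t+1)^J.$$
Then $t+1\ge T^{1/4}\ge4$ and $kJ\ge H/4$, so $D\ge A^{H/16}$.

**Lemma S6 (Hidden OR).** *There are distributions $\nu_0,\nu_1$ on $\{0,1\}^T$ with equal marginals on any $t$ coordinates, such that every bit has mean $1/L$ and $\nu_1(\mathrm{OR}=1)-\nu_0(\mathrm{OR}=1)\ge1-2/L$.*

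*Proof.* Suppose a univariate polynomial takes values in an interval of length $b$ on $\{0,\dots,T\}$ and has derivative at least $a>0$ somewhere in $[0,T]$. Then its degree is at least $\sqrt{aT/(a+b)}$ (Nisan & Szegedy, 1994). After symmetrization, with $a=1/L$ and $b=2-1/L$, this shows that approximating OR within $\frac12-\frac1{2L}$ takes degree at least $\sqrt{T/(2L)}>t$.

Duality gives two exchangeable distributions with equal $t$-wise marginals whose OR probabilities differ by at least $1-1/L$. Their common bit mean is then at most $1/L$. Mix both with the all-ones vector, at a weight of at most $1/L$, to make it exactly $1/L$. □

**Proof of Theorem 4.4.** *The instance.* Let $N_0=\lfloor N/C\rfloor$. There are levels $J,J-1,\dots,0$, visited in that order, each with $N_0$ cells. A cell has two states at level $J$ and $L$ states elsewhere. One state of each cell is *marked*.

- At level $J$, it is the first state under hypothesis $1$ and the second under hypothesis $0$. The distribution $\mu_0$ is uniform on the first states.
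- At levels $1,\dots,J-1$, it is uniform and independent across cells.
- At level $0$, it is the first state.

Each state at a level $j\ge1$ independently draws $T$ bits, from $\nu_1$ if it is marked and from $\nu_0$ otherwise. From this state, $k$ actions select one bit through a private deterministic tree. The $k$-th transition goes to a uniform cell of level $j-1$. It lands on the marked state if the bit is $1$, and on a uniform unmarked state otherwise.

Each state of level $0$ starts a private chain to layer $H$. On the marked chains $r=c_\phi=1$. All other signals are zero.

A layer has at most $N_0LT$ rows, and each is visited with probability at most $1/N_0$. Let $w$ be uniform over layers and then over rows. Since $HLT\le C$, the instance has at most $N$ rows and is $C$-covered.

*The values differ.* Let $g_j$ and $b_j$ be the best probability of reaching a marked chain, averaged over the marked and the unmarked states of level $j$. So $g_0=1$ and $b_0=0$. While $g_{j-1}\ge b_{j-1}$,
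$$g_j=x_jg_{j-1}+(1-x_j)b_{j-1},\qquad b_j=y_jg_{j-1}+(1-y_j)b_{j-1},$$
where $x_j$ and $y_j$ are the fractions of marked and unmarked states with OR equal to $1$.

If these fractions equal their means, then $g_j-b_j\ge(1-2/L)^J\ge1/2$ at every level. By Chebyshev's inequality, all fractions are within $1/(16J)$ of their means except with probability $128J^3/N_0\le1/20$. In that case each $g_j$ and $b_j$ is within $1/16$ of its ideal value.

The chains occupy at least half of the $H+1$ steps, so the two ideal values of $V^\star_{c_\phi}$ differ by at least $1/4$. Let $d$ be their midpoint. With probability at least $19/20$ each, hypothesis $0$ has margin at least $1/16$ and hypothesis $1$ is insufficient. A certificate therefore accepts them with probabilities differing by at least $2/5$.

*The log is a forest of small trees.* Entries from deterministic rows carry no information. Every other entry is an edge between cells, and we condition on the skeleton as in Lemma S4. There are at most $HN_0$ cells, each with at most $2N_0$ possible neighbors. A given entry joins a given pair with probability at most $1/(HN_0^2)$.

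Let $n\le N_0^{1-1/D}/100$. There are at most $4^D$ rooted plane trees with $D$ edges. So the expected numbers of $D$-edge trees and of cycles, including double edges, total at most
$$HN_0\Big(\frac{8n}{HN_0}\Big)^D+\sum_{\ell\ge2}H\Big(\frac{2n}{HN_0}\Big)^\ell\le\frac1{10}.$$
It remains to show that the hypotheses give the same conditional law when the skeleton is a forest whose components have fewer than $D$ edges.

*Expanding the likelihood.* Put $\chi(1)=\sqrt{L-1}$ and $\chi(0)=-1/\sqrt{L-1}$, so that $\chi$ has mean zero on a bit of mean $1/L$. Given the bit $\beta_e$ of edge $e$, the probability that it lands on a specified state $i_e$ of its target cell is
$$\tfrac1L\big[1+\chi(\beta_e)\,\chi(\mathbf 1\{i_e\text{ is marked}\})\big].$$
Multiply over edges, expand over subsets $E$ of edges, and take expectations. Each term factors over cells.

If a cell has at most $t$ outgoing edges in $E$, the law of their bits does not depend on which state is marked. Its factor then splits into an outgoing part and an incoming part. A nonzero term must therefore satisfy two conditions:

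1. No cell has exactly one outgoing edge in $E$.
2. A cell of level $1,\dots,J-1$ with an incoming edge in $E$ has a second incoming edge or more than $t$ outgoing edges.

A term that differs between the hypotheses must also contain a level-$J$ cell with more than $t$ outgoing edges.

*Such a term is large.* Removing an edge of $E$ between levels $j+1$ and $j$ splits its tree into an upper and a lower side. We claim that each side, together with that edge, has at least $(t+1)^j$ edges. This is immediate for $j=0$. For $j\ge1$, use induction on the size of the side.

On the upper side, condition 1 gives another outgoing edge between the same levels. Its lower side is smaller, so the claim follows. On the lower side, condition 2 gives two cases. Either there is another incoming edge, whose upper side is smaller, or there are $t+1$ outgoing edges, whose disjoint lower sides contribute $(t+1)^{j-1}$ edges each. This proves the claim.

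A level-$J$ cell with more than $t$ outgoing edges thus lies in a component with at least $(t+1)^J=D$ edges. No such component exists, so the conditional laws coincide. The two logs are within total variation distance $1/10<2/5$, and no certificate exists at this $n$. □
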